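# The price of a cold start: the query complexity of un-regularizing

Claude

*Autonomous unpublished manuscript*

## Abstract

Frostig, Ge, Kakade and Sidford reduce the minimization of a $\mu$-strongly convex function to calls to a *primal $(c,\lambda)$-oracle*. Such an oracle starts at the center of a $\lambda$-regularized subproblem and shrinks its error by a factor $c$. We determine how efficient such a reduction can be. For $L$-smooth objectives, with exact values and gradients also available, every randomized algorithm needs on the order of

$$\min\Big\{\frac\lambda\mu,\ \sqrt{\frac\lambda\mu}\Big(1+\frac{L}{c\lambda}\Big)^{1/4}\Big\}\log\frac1\epsilon$$

queries. We give algorithms that match this bound up to a factor $(\lambda/\mu)^{O(1/c)+o(1)}$.

In particular, without a bound on the smoothness, no finite $c$ permits any acceleration, and plain proximal iteration is optimal. The black-box acceleration theorem of Frostig et al. therefore needs a stronger oracle than the one it states. In the intermediate regime, the oracle and the gradient together are polynomially faster than either proximal iteration or accelerated gradient descent.

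## 1 Introduction

A common way to minimize an ill-conditioned, $\mu$-strongly convex function $F$ is to solve a sequence of better-conditioned problems

$$f_{x,\lambda}(u)=F(u)+\tfrac\lambda2\|u-x\|^2 .$$

Frostig et al. (2015) model the inner solver as a *primal $(c,\lambda)$-oracle*. This is a map $\mathcal P$ with

$$f_{x,\lambda}(\mathcal P(x))-f^{\rm opt}_{x,\lambda}\le\tfrac1c\big(f_{x,\lambda}(x)-f^{\rm opt}_{x,\lambda}\big)\qquad\text{for all }x. \tag{1}$$

Let $\rho=\lambda/\mu$. Their approximate proximal point algorithm (APPA) iterates $\mathcal P$ and halves the error in $O(\rho)$ calls. Their Theorem 1.1, in the oracle form given in their Section 3, states that Accelerated APPA needs only $O(\sqrt\rho)$ calls per halving when $c=4(2\rho+1)^{3/2}$. It makes no smoothness assumption.

In (1), the point $x$ is both the center of the regularizer and the solver's starting point. We call this a *cold start*. Accelerated APPA calls the oracle at an extrapolated center, but its analysis bounds the subproblem error at the previous iterate. What is analyzed is therefore a *warm* start. This leaves open whether some other reduction can accelerate the oracle (1) itself, perhaps with the help of gradients.

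We show that the answer is governed by

$$Q=\min\Big\{\rho,\ \sqrt\rho\,\Big(1+\frac L{c\lambda}\Big)^{1/4}\Big\},$$

where $L$ is the smoothness of $F$.

**Theorem 1.1 (Lower bound).** *In the setting of Section 1.1, let $\epsilon\le10^{-4}$. Suppose that a randomized algorithm makes at most $N$ queries and, in every dimension and on every instance $(F,\mathcal P)$, returns $\hat x$ with*

$$\mathbb E\,F(\hat x)-F^{\rm opt}\le\epsilon\,\big(F(0)-F^{\rm opt}\big).\tag{2}$$

*Then $N=\Omega(Q\log(1/\epsilon))$.*

The exponent $1/4$ cannot be improved.

**Theorem 1.2 (Upper bound).** *In the same setting, for $\epsilon\le 1/2$, a deterministic algorithm achieves (2) with*

$$O\big(Q\log(1/\epsilon)\big)\cdot\rho^{4/(c-1)}\cdot\min\Big\{c^{1/4}\log^{3/2}\rho,\ e^{O(\sqrt{\log\rho\,\log\log\rho})}\Big\}$$

*queries.*

### 1.1 Formal setup

**Assumption 1.3 (Regularity).** The function $F:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex and $L$-smooth. The parameters are known and satisfy $384\mu\le\lambda\le L$ and $c\ge2$.

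**Assumption 1.4 (Query model).** A query at any $x\in\mathbb R^d$ returns $F(x)$, $\nabla F(x)$ and $\mathcal P(x)$. The map $\mathcal P$ is arbitrary subject to (1). Other computation is free.

We require (1) to hold surely, which only strengthens the lower bound. Note that $L$ is the smoothness of the whole objective, not of one loss in a sum.

**Notation.** We write $M_\nu(x)=f^{\rm opt}_{x,\nu}$ for the Moreau envelope and $p_\nu(x)$ for the minimizer of $f_{x,\nu}$. The envelope is convex and $\nu$-smooth, and $\nabla M_\nu(x)=\nu(x-p_\nu(x))=\nabla F(p_\nu(x))$. We write $s_+=\max\{s,0\}$.

**Two known facts.** Frostig et al. (2015, Section 2.3) show that

$$\Delta(x):=F(x)-M_\lambda(x)\ge\frac{\mu}{\lambda+\mu}\big(F(x)-F^{\rm opt}\big).\tag{3}$$

By (1), $F(\mathcal P(x))\le F(x)-\Delta(x)/2$. So APPA achieves (2) in $O(\rho\log(1/\epsilon))$ queries for every $c\ge2$.

Next, let $f$ be $\sigma$-strongly convex and $\kappa\sigma$-smooth. Then $k$ steps of accelerated gradient descent (AGD) give (Nesterov, 2004, Section 2.2)

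$$f(x_k)-f^{\rm opt}\le\kappa\sigma\,e^{-k/\sqrt\kappa}\,\|x_0-x^{\rm opt}\|^2.\tag{4}$$

### 1.2 Query complexities and related work

| Result | Queries | Requirement |
|---|---|---|
| APPA | $\rho$ | none |
| AGD | $\sqrt\rho\,(L/\lambda)^{1/2}$ | none |
| Catalyst, started at the center | $\sqrt\rho$ | $c\ge(L/\lambda)\,\mathrm{poly}(\rho)$ |
| Accelerated APPA, RECAPP | $\sqrt\rho$ | solver also receives the previous iterate |
| **This work, lower bound** | $Q$ | none |
| **This work, upper bound** | $Q\rho^{O(1/c)+o(1)}$ | none |

*Table 1: Query counts without logarithmic factors, and what each result requires beyond Section 1.1.*

**Accelerated proximal point.** Güler (1992) accelerated the proximal point algorithm. Catalyst (Lin et al., 2018) analyzes an inexact version and prescribes starting points for the inner solver, using smooth or composite structure. RECAPP (Carmon et al., 2022) needs only constant relative accuracy, under a criterion that involves the previous iterate. Monteiro and Svaiter (2013) also need only constant accuracy, under a criterion on the gradient of the subproblem. These are all sufficient conditions. Theorem 1.1 shows that some such addition to (1) is necessary.

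**Lower bounds for proximal oracles.** Lower bounds are known for exact proximal oracles of the summands in a finite sum (Woodworth and Srebro, 2016), for ball oracles (Carmon et al., 2020b), and for exact $p$-norm proximal oracles (Adil et al., 2024). An argument that allows exact $\lambda$-proximal steps cannot go beyond the accelerated rate.

The closest negative result is by Garber (2026), who rules out acceleration with a *weak proximal oracle* for the regularizer of a composite problem. That oracle only has to compete with global minimizers. An oracle satisfying (1) must solve its own subproblem, to a relative accuracy that may be arbitrarily high.

**Relative gradient errors.** Vasin and Gasnikov (2026) show that a relative gradient error $\alpha$ obstructs full acceleration of span methods when $\alpha\log(L/\mu)\to\infty$. Our obstruction is different: it persists with exact gradients and with $1/c$ as small as we like.

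**Techniques.** Our hard function is a chain in the style of Nesterov (2004). We hide it by a random rotation, following Woodworth and Srebro (2016) and Carmon et al. (2020a). A one-sided Huber chain also appears in the heavy-ball lower bound of Ma and Zhang (2026). The upper bounds use the proximal point potential of Güler (1991), anchoring as in Halpern (1967), and an error analysis of AGD in the manner of Schmidt et al. (2011).

### 1.3 Main results

Theorems 1.1 and 1.2 have three consequences.

- **APPA is optimal without smoothness.** If $L\ge c\lambda\rho^2$, the complexity is $\Theta(\rho\log(1/\epsilon))$. For $c=4(2\rho+1)^{3/2}$, this already happens at $L=\lambda\rho^{7/2}$. So neither Accelerated APPA nor any other reduction attains the stated accelerated rate from the oracle (1). The empirical risk minimization running times of Frostig et al. are unaffected, since their inner solvers can be warm-started.
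- **Acceleration has a threshold.** Let $c,\rho\to\infty$. Then $\rho^{1/2+o(1)}\log(1/\epsilon)$ queries suffice if and only if $c\ge(L/\lambda)\rho^{-o(1)}$.
- **The oracle helps below the threshold.** Let $L/\lambda=\rho$ and $c=\log\rho$. The bounds for APPA and AGD are both of order $\rho$ per halving. The true complexity is $\rho^{3/4}$, up to logarithmic factors.

Our bounds are within a polylogarithmic factor of each other when $\log\rho\le c\le\mathrm{polylog}\,\rho$. For constant $c$, we do not know whether a factor $\rho^{\Theta(1/c)}$ is necessary.

### 1.4 Paper organization

Section 2 proves Theorem 1.1. Sections 3 and 4 give the algorithms for small and large $c$, which together prove Theorem 1.2. Appendix A contains the acceleration lemma that both use.

## 2 A lower bound for primal oracles

We first define a hard function (Section 2.1). We then show that a valid oracle for it need reveal only one coordinate per call (Section 2.2). Finally, we pass to arbitrary randomized algorithms (Section 2.3).

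### 2.1 Construction

It helps to picture a train with slack couplings, pulled from the front. Every $m$-th car is heavy, and the coupling in front of it transmits only a bounded force. If a query stretches no coupling between the last heavy car in motion and the cars at rest, an exact proximal step starts at most one new car. If it stretches those couplings by a large total amount $E$, its initial error is at least of order $LE^2/m$. The oracle may then pull the cars back instead of starting new ones, at a cost of order $\lambda mE^2$. This is permitted when $m^2\lesssim L/(c\lambda)$.

Accordingly, set

$$m=\max\Big\{1,\Big\lfloor\min\Big\{\frac\rho{96},\sqrt{\frac L{320c\lambda}}\Big\}\Big\rfloor\Big\},\qquad T=\sqrt{\frac{m\rho}{96}},\qquad q=1-\frac1T,\qquad K=\frac L8 .$$

Then $T=\Theta(Q)$, $T\ge\max\{2,m\}$ and $q^T\ge1/4$. Since $L\ge m\lambda$, we also have $K\ge12\mu T^2$.

Split $\{1,\dots,n\}$ into consecutive *blocks* of length $m$, the last possibly shorter. Call the first index of a block its *head*. Let $w_i=m$ for heads and $w_i=1$ otherwise, and let $\|\xi\|_w^2=\sum_iw_i\xi_i^2$. Every block has total weight less than $2m$. Define

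$$\gamma_i=2\mu\sum_{j=i+1}^nw_jq^j,\qquad\delta_i=\frac{q^i}T-\frac{\gamma_i}K .$$

Let $\psi_i$ be the convex function with $\psi_i(0)=0$ and

$$\psi_i'(s)=\begin{cases}\min\{Ks_+,\gamma_i\}&\text{if }i+1\text{ is a head},\\ Ks_+&\text{otherwise.}\end{cases}$$

The hard function is

$$\Phi(\xi)=-\gamma_0\xi_1+\sum_{i=1}^{n-1}\psi_i(\xi_i-\xi_{i+1}-\delta_i)+\mu\|\xi\|_w^2 .$$

Define the *tensions* $t_i(\xi)=\psi_i'(\xi_i-\xi_{i+1}-\delta_i)\ge0$, with $t_0=\gamma_0$ and $t_n=0$. Then

$$\partial_i\Phi(\xi)=t_i(\xi)-t_{i-1}(\xi)+2\mu w_i\xi_i.\tag{5}$$

Let $V_k$ be the space of vectors supported on the first $k$ coordinates.

### 2.2 Analysis

**Lemma 2.1 (Basic estimates).**

*(a) We have $\gamma_i\le6\mu Tq^i$ and $\delta_i\ge q^i/(2T)$.*

*(b) If $h$ is the head of the block containing $j$, then $\gamma_{h-1}/(\lambda m)\le\delta_j/2$.*

*(c) If $\xi\in V_k$ and $k+T\le n$, then $\Phi(\xi)-\Phi^{\rm opt}\ge\frac1{192}16^{-k/T}\big(\Phi(0)-\Phi^{\rm opt}\big)$.*

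*Proof.* (a) Since $m\le T$, we have $1-q^m\ge1-e^{-m/T}\ge m/(2T)$. Summing over heads and other indices separately gives

$$\gamma_i\le2\mu q^i\Big(\frac m{1-q^m}+T\Big)\le6\mu Tq^i.$$

The bound on $\delta_i$ follows from $K\ge12\mu T^2$.

(b) By (a) and $m\rho=96T^2$, we have $\gamma_{h-1}/(\lambda m)\le q^{h-1}/(16T)$. This is at most $q^j/(4T)\le\delta_j/2$, because $q^{j-h+1}\ge q^T\ge1/4$.

(c) At $\xi^*=(q^i)_{i\le n}$ every tension $t_i$ equals $\gamma_i$. By (5), $\xi^*$ is the minimizer. Convexity gives $\Phi(0)-\Phi^{\rm opt}\le\gamma_0q\le6\mu T$. Strong convexity gives

$$\Phi(\xi)-\Phi^{\rm opt}\ge\mu\sum_{i=k+1}^{k+\lfloor T\rfloor}q^{2i}\ge\frac{\mu T}{32}\,q^{2k}\ge\frac{\mu T}{32}\,16^{-k/T}.\qquad\square$$

The next lemma is the main step. It holds for every center in $V_k$, however large.

**Lemma 2.2 (One new coordinate suffices).** *Let $0\le k\le n-2$, let $\xi\in V_k$, and let $f=\Phi+\frac\lambda2\|\cdot-\xi\|_w^2$. If $z$ minimizes $f$ over $V_{k+1}$, then*

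$$f(z)-f^{\rm opt}\le\frac1{2c}\big(f(\xi)-f^{\rm opt}\big).$$

*Proof.* Let $p$ be the unrestricted minimizer of $f$. Let $j=k+1$, and let $h$ be the head of the block containing $j$. Put

$$\Lambda=\lambda+2\mu,\qquad\sigma=\frac\lambda\Lambda,\qquad b=\frac{\gamma_{h-1}}{\Lambda m}.$$

Lemma 2.1(b) gives $2b\le\delta_j$. By (5), the optimality conditions are

$$\Lambda w_i(v_i-\sigma\xi_i)=t_{i-1}(v)-t_i(v).\tag{6}$$

They hold for $v=p$ and all $i$, and for $v=z$ and $i\le j$. All $\delta_i$ are positive, so the only partial derivative of $f$ at $z$ that can be nonzero is $\partial_{j+1}f(z)=-t_j(z)$. By convexity,

$$f(z)-f(p)\le t_j(z)\,p_{j+1}.\tag{7}$$

We may therefore assume that $t_j(z)>0$.

For $h\le i\le j$, let $\beta_i=\sum_{l=i}^{j-1}\delta_l$. Define $E=\max_{h\le i\le j}(\xi_i-\beta_i)$. The term $i=j$ is zero, so $E\ge0$. Consequently $\sigma\xi_i\le\beta_i+E$ for $h\le i\le j$.

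*The error of $z$ is small.* Let $v\in\{z,p\}$ satisfy $t_j(v)>0$. Let $s\in[h,j]$ be the least index such that $t_s(v),\dots,t_j(v)$ are all positive. If $s>h$, then $t_{s-1}(v)=0$. If $s=h$, then $t_{s-1}(v)\le\gamma_{h-1}$ and $w_s=m$. In both cases $t_{s-1}(v)\le\Lambda w_sb$, so (6) gives

$$v_s\le\beta_s+E+b.$$

A positive tension $t_l(v)$ means that $v_l-v_{l+1}>\delta_l$. Hence

$$v_i-v_{j+1}>\beta_i+\delta_j\qquad(s\le i\le j).\tag{8}$$

Taking $i=s$ gives $v_{j+1}<E+b-\delta_j\le E-b$.

For $v=z$, where $z_{j+1}=0$, this shows that $E>b$. In particular $h<j$, so $m\ge2$.

For $v=p$, it shows that $p_{j+1}\le E$ when $t_j(p)>0$. When $t_j(p)=0$, equation (6) at $i=j+1$ gives $p_{j+1}\le0\le E$.

Now sum (6) for $v=z$ over $s\le i\le j$. Since $z_i>\beta_i$ by (8),

$$t_j(z)=t_{s-1}(z)+\Lambda\sum_{i=s}^jw_i(\sigma\xi_i-z_i)\le\Lambda mb+2\Lambda mE\le3\Lambda mE .$$

By (7),

$$f(z)-f(p)\le3\Lambda mE^2.\tag{9}$$

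*The error of $\xi$ is large.* Let $e_i=(\xi_i-\beta_i)_+$ for $h\le i\le j$, and let $e_i=0$ otherwise. We compare $f(\xi)$ with $f(\xi-e)$.

Write $a_i=\xi_i-\beta_i$ and $a_i'=a_i-e_i=\min\{a_i,0\}$. For $h\le l<j$, the $l$-th coupling contributes $\frac K2(a_l-a_{l+1})_+^2$ at $\xi$ and $\frac K2(a'_l-a'_{l+1})_+^2$ at $\xi-e$. Both $e_i$ and $a_i'$ are nondecreasing functions of $a_i$, so

$$(a_l-a_{l+1})_+=(e_l-e_{l+1})_++(a_l'-a_{l+1}')_+ .$$

Since $\max_ie_i=E$ and $e_j=0$, Cauchy–Schwarz shows that the sum of these contributions decreases by at least

$$\frac K2\sum_{l=h}^{j-1}(e_l-e_{l+1})_+^2\ge\frac{KE^2}{2m}.$$

The remaining terms change as follows.

- Coupling $h-1$, or the linear term if $h=1$, increases by at most $\gamma_{h-1}E\le\Lambda mE^2$. The other couplings are unchanged.
- The proximal term increases by $\frac\lambda2\|e\|_w^2\le\Lambda mE^2$.
- The term $\mu\|\cdot\|_w^2$ does not increase, because $\beta_i\ge0$.

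Since $m\ge2$, the definition of $m$ gives $K\ge40c\lambda m^2\ge20c\Lambda m^2$. Therefore

$$f(\xi)-f(p)\ge f(\xi)-f(\xi-e)\ge(10c-2)\Lambda mE^2\ge6c\Lambda mE^2.$$

Comparing with (9) proves the lemma. $\square$

### 2.3 Randomized algorithms

We now embed $\Phi$ in a random subspace. Queries may be unbounded, so we let the slack grow slightly with the norm of the query.

Let $U=(u_1,\dots,u_n)$ be orthonormal vectors in $\mathbb R^d$. Set $\xi_i(y)=\langle u_i,y\rangle/\sqrt{w_i}$ and $\omega(y)=\sqrt{1+\|y\|^2}$. For $\eta\ge0$, define

$$F_\eta(y)=-\gamma_0\xi_1(y)+\sum_{i=1}^{n-1}\psi_i\big(\xi_i(y)-\xi_{i+1}(y)-\delta_i-2\eta\,\omega(y)\big)+\mu\|y\|^2 .$$

Thus $F_0(y)=\Phi(\xi(y))+\mu\|y^\perp\|^2$, where $y^\perp$ is the component of $y$ orthogonal to $U$. Let $k(y)$ be the largest $i$ with $|\langle u_i,y\rangle|>\eta\,\omega(y)$, or $0$ if there is none.

**Lemma 2.3 (Embedding).** *There is an $\eta>0$, independent of $d$ and $U$, such that $F_\eta$ is $\mu$-strongly convex and $L$-smooth and has a primal $(c,\lambda)$-oracle $\mathcal P$ with the following properties. Whenever $k=k(y)\le n-T$:*

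*(a) $F_\eta(y)$, $\nabla F_\eta(y)$ and $\mathcal P(y)$ are determined by $y$, $k$ and $u_1,\dots,u_{k+1}$;*

*(b) $F_\eta(y)-F_\eta^{\rm opt}\ge\frac1{768}16^{-k/T}\big(F_\eta(0)-F_\eta^{\rm opt}\big)$.*

*Proof.* In this proof, implicit constants may depend on $\mu,\lambda,L,c,n$, but not on $d,U,y,\eta$. We take $\eta$ small enough in terms of these constants.

*Regularity.* At $y$, each $\psi_i'$ lies in $[0,2K\|y\|]$. Also $\|\nabla\omega\|\le1$ and $0\preceq\nabla^2\omega\preceq I/\omega$. So along any unit-speed line, the second derivative of $F_\eta$ lies almost everywhere in

$$\big[\,2\mu-4nK\eta,\ \ 2\mu+K(2+2\eta\sqrt n)^2\,\big]\subseteq[\mu,L].$$

The same bound on $\psi_i'$ gives $0\le F_0-F_\eta\le4nK\eta\,\omega^2$. Both functions have gradients of norm $O(\omega(y))$ and minimizers of norm $O(1)$. Hence $0\le F_0^{\rm opt}-F_\eta^{\rm opt}=O(\eta)$. Both vanish at $0$, so

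$$F_\eta(0)-F_\eta^{\rm opt}\le2\big(\Phi(0)-\Phi^{\rm opt}\big).$$

*Suboptimality.* Fix $y$ with $k=k(y)\le n-T$, and write $\omega=\omega(y)$. Let $\bar y=y-\sum_{i>k}\langle u_i,y\rangle u_i$. Then $\xi(\bar y)\in V_k$ and $\|y-\bar y\|\le\sqrt n\,\eta\omega$.

The distance from $\bar y$ to the minimizer of $F_0$ is at least $\max\{q^n,\|\bar y\|-O(1)\}=\Omega(\omega)$. So $F_0(\bar y)-F_0^{\rm opt}=\Omega(\omega^2)$, and

$$F_\eta(y)-F_\eta^{\rm opt}\ge F_0(\bar y)-F_0^{\rm opt}-O(\eta\omega^2)\ge\tfrac12\big(F_0(\bar y)-F_0^{\rm opt}\big)=\Omega(\omega^2).\tag{10}$$

Together with Lemma 2.1(c), this proves (b).

*The oracle.* If $k(y)>n-T$, let $\mathcal P(y)$ be the exact proximal point. Otherwise, take $z$ and $\sigma$ from Lemma 2.2 with $\xi=\xi(\bar y)$, and set

$$\mathcal P(y)=\sum_{i\le k+1}\sqrt{w_i}\,z_iu_i+\sigma\Big(y-\sum_{i\le k+1}\langle u_i,y\rangle u_i\Big).$$

For $i>k$, the argument of $\psi_i$ at $y$ is at most $-\delta_i$, so these terms vanish near $y$. This proves (a).

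It remains to check (1). Let $\bar z=\sum_{i\le k+1}\sqrt{w_i}\,z_iu_i+\sigma y^\perp$. The subproblem of $F_0$ centered at $\bar y$ separates over the span of $U$ and its orthogonal complement, and $\sigma y^\perp$ solves the second part exactly. By Lemma 2.2, $\bar z$ satisfies (1) for this subproblem with $2c$ in place of $c$.

The points $y,\bar y,\bar z,\mathcal P(y)$, and the minimizers of this subproblem and of the true one, lie in a ball of radius $O(\omega)$ about the origin. On this ball, the two subproblem objectives differ by $O(\eta\omega^2)$ and are $O(\omega)$-Lipschitz. Moreover $\|\mathcal P(y)-\bar z\|\le\sqrt n\,\eta\omega$. Hence, for $F_\eta$,

$$f_{y,\lambda}(\mathcal P(y))-f^{\rm opt}_{y,\lambda}\le\frac{\Delta(y)}{2c}+O(\eta\omega^2).$$

By (3) and (10), $\Delta(y)=\Omega(\omega^2)$. So the right side is at most $\Delta(y)/c$ for small $\eta$. $\square$

*Proof of Theorem 1.1.* Take $n=N+\lceil T\rceil$, take $\eta$ from Lemma 2.3, and take $d\ge n+2n^2/\eta^2$. Draw $U$ uniformly at random, and condition on the algorithm's random seed.

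Consider a simulated run in which query $y_r$ is answered by the rule in Lemma 2.3(a), with $k$ computed from the indices $i<r$ only. Let $y_{N+1}$ be the output. By induction, $y_r$ is a function of $u_1,\dots,u_{r-1}$.

Given these vectors, each $u_i$ with $i\ge r$ is uniform on the unit sphere of a subspace of dimension at least $d-n$. By Markov's inequality,

$$\Pr\big[\,|\langle u_i,y_r\rangle|>\eta\,\omega(y_r)\,\big]\le\frac1{\eta^2(d-n)}.$$

A union bound over at most $n^2$ pairs shows that, with probability at least $1/2$, we have $k(y_r)<r$ for all $r\le N+1$. On this event the simulated and true runs coincide, and $k(\hat x)\le N$.

Apply Lemma 2.3(b) and average over the seed and $U$. For some $U$, the expected relative error is at least $16^{-N/T}/1536$. Therefore

$$N\ge T\log_{16}\frac1{1536\,\epsilon}=\Omega(Q\log(1/\epsilon)).\qquad\square$$

## 3 Staged APPA

In the hard instance, the oracle is unhelpful at extrapolated points because their initial error is large. Our algorithms first remove that error by gradient steps. They then spread the cost of doing so over many steps of APPA, and apply momentum only between such *stages*.

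From now on we rescale $F$ so that $\lambda=1$ and $\mu=1/\rho$.

### 3.1 Algorithm

> **Algorithm 1: one stage, $\mathcal S(y)$**
>
> **Parameters:** an integer $m\ge2$, $A>0$ and $s_0\in(0,1]$.
>
> 1. Set $x_0=y$. Run AGD on $f_{y,1/A}$ from $y$ to obtain $x_1$ with error at most $\frac{s_0}{16A}\|y-p_{1/A}(y)\|^2$.
> 2. For $t=1,\dots,m-1$, set $x_{t+1}=\mathcal P(x_t)$.
>
> **Output:** $x_m$.

By (4), a stage costs $O(m+\sqrt\kappa\log(16\kappa/s_0))$ queries, where $\kappa=1+AL$.

In this section we take $m=\lceil\sqrt{1+L}\rceil$, $A=1$ and $s_0=1/2$. Our goal is to extract from a stage an exact affine lower bound on $F$, so that no error accumulates in the outer loop.

**Lemma 3.1 (A stage certifies a long step).** *Let $c\ge5$. There is a known $\tau=\Omega(m^{1-8/(c-1)}/\log m)$ with the following property. Given $y$, we can use $O(m\log m)$ queries to compute $x$ and $g$ such that*

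$$F(u)\ge F(x)+\langle g,u-y\rangle+\tfrac\tau2\|g\|^2\qquad\text{for all }u.\tag{11}$$

Staged APPA is the accelerated loop of Lemma A.1(a), run with these certificates and restarted after each halving of the error.

**Theorem 3.2.** *For every $c\ge2$, we can achieve (2) with $O\big(c^{1/4}Q\,\rho^{4/(c-1)}\log^{3/2}\rho\,\log(1/\epsilon)\big)$ queries.*

*Proof.* If $c<5$ or $m>\rho$, APPA already meets the bound. Otherwise, Lemma A.1(a) and strong convexity show that $O(1+\sqrt{\rho/\tau})$ certificates halve the error. Multiply by $O(m\log m)$ and use $\sqrt{\rho m}=O(c^{1/4}Q)$. $\square$

### 3.2 Analysis

We first analyze a stage with arbitrary parameters. Let $A_0=0$, let $A_t=A+t-1$ for $t\ge1$, and let $a_t=A_{t+1}-A_t$. Let $\ell_t$ be the tangent plane of $F$ at $p_{1/a_t}(x_t)$. Set $b_0=\frac14\|x_1-y\|^2$, and for $t\ge1$ set

$$D_t=F(x_t)-F(x_{t+1}),\qquad b_t=\tfrac12A_tD_t,\qquad s_t=\frac2{(c-1)A_t}.$$

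Let $\varepsilon_t$ be the error of $x_{t+1}$ for $f_{x_t,1/a_t}$.

For $t=0$, strong convexity gives $\|x_1-p_{1/A}(y)\|\le\frac12\|y-p_{1/A}(y)\|$. Therefore

$$\|y-p_{1/A}(y)\|^2\le16b_0,\qquad A\varepsilon_0\le s_0b_0.\tag{12}$$

For $t\ge1$, inequality (1) gives $D_t-\frac12\|x_{t+1}-x_t\|^2\ge(1-1/c)\Delta(x_t)$. Also $\Delta(x_t)\ge\frac12\|x_t-p_1(x_t)\|^2$. Therefore

$$\varepsilon_t\le\frac{D_t}{c-1}=s_tb_t,\qquad\|x_{t+1}-x_t\|^2\le2D_t,\qquad\|x_t-p_1(x_t)\|^2\le4D_t.\tag{13}$$

**Lemma 3.3 (Progress within a stage).** *Suppose that all $s_t\le1$. Fix a point $u$ and a number $\bar F$. Let $R_t=\frac12\|x_t-u\|^2$ and $\Psi_t=A_t(F(x_t)-\bar F)+R_t$. Then, for $0\le t<m$,*

$$a_t\big(\ell_t(u)-\bar F\big)\ge\Psi_{t+1}-\Psi_t-s_tR_{t+1}+b_t .$$

*Proof.* Write $p=p_{1/a_t}(x_t)$. Since $a_t\nabla F(p)=x_t-p$,

$$a_t\ell_t(u)=a_tM_{1/a_t}(x_t)+\tfrac12\|u-p\|^2-R_t.$$

Strong convexity gives $\frac12\|x_{t+1}-p\|^2\le a_t\varepsilon_t$. By Young's inequality,

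$$\tfrac12\|u-p\|^2\ge(1-s_t)R_{t+1}-(1/s_t-1)a_t\varepsilon_t.$$

Substitute this and $M_{1/a_t}(x_t)=f_{x_t,1/a_t}(x_{t+1})-\varepsilon_t$. Since $a_t\varepsilon_t/s_t\le b_t$ by (12) and (13),

$$a_t\ell_t(u)\ge a_tF(x_{t+1})+\tfrac12\|x_{t+1}-x_t\|^2-b_t+(1-s_t)R_{t+1}-R_t.$$

For $t=0$, the claim follows from $\frac12\|x_1-x_0\|^2=2b_0$. For $t\ge1$, drop the squared norm and use

$$\Psi_{t+1}-\Psi_t=F(x_{t+1})-\bar F-2b_t+R_{t+1}-R_t.\qquad\square$$

An average of the planes $\ell_t$ would give (11), but computing even one of them costs as much as a whole stage. We show that three of them suffice, and that these three can be chosen before any plane is computed.

*Proof of Lemma 3.1.* Here $a_t=1$, $A_t=t$ and $s_t\le1/2$. Apply Lemma 3.3 with $u=y$ and $\bar F=F(x_m)$. Then $\Psi_0=0$ and $\Psi_t\ge R_t\ge0$. Together with (12) and (13), this gives

$$\ell_t(y)-\bar F\ge v_t:=(1-s_t)\Psi_{t+1}-\Psi_t+b_t,\qquad\|\nabla\ell_t\|\le G_t:=4\sqrt{\frac{b_t}{t+1}}.$$

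The numbers $v_t$ and $G_t$ can be computed from the iterates and their function values.

Let $\pi_t=\prod_{i<t}(1-s_i)$, and put

$$\pi=\pi_m,\qquad W=\sum_{t<m}\pi_t,\qquad Z=\sum_{t<m}b_t,\qquad H=1+\ln m.$$

Since $1-s\ge e^{-2s}$ on $[0,1/2]$, we have $\pi\ge\frac12(em)^{-4/(c-1)}$. Also $m\pi\le W\le m$. Telescoping and Cauchy–Schwarz give

$$\sum_{t<m}\pi_tv_t=\pi\Psi_m+\sum_{t<m}\pi_tb_t\ge\pi Z,\qquad\sum_{t<m}\pi_tG_t\le4\sqrt{ZH}.$$

Apply Carathéodory's theorem to the points $(v_t,G_t)\in\mathbb R^2$. We obtain a probability vector $(\theta_t)$, supported on at most three indices, with

$$\sum_t\theta_tv_t\ge\frac{\pi Z}W,\qquad\sum_t\theta_tG_t\le\frac{4\sqrt{ZH}}W.$$

For each of these indices, run AGD on $f_{x_t,1}$ from $x_t$ to find $\tilde p_t$ with

$$\|\tilde p_t-p_1(x_t)\|\le\zeta\|x_t-p_1(x_t)\|\le4\zeta\sqrt Z.$$

Here $\zeta$ is a small absolute constant times $m^{-5}$. By (4), this takes $O(m\log m)$ queries. Let $\tilde\ell_t$ be the tangent plane of $F$ at $\tilde p_t$.

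The slopes of $\tilde\ell_t$ and $\ell_t$ differ by at most $4L\zeta\sqrt Z$, and $\tilde\ell_t(\tilde p_t)\ge\ell_t(\tilde p_t)$. Every step of the stage has length at most $2\sqrt Z$, so $\|y-\tilde p_t\|=O(m\sqrt Z)$. It follows that

$$\tilde\ell_t(y)\ge\ell_t(y)-O(L\zeta mZ).$$

Now $L\le m^2$ and $\pi/W\ge1/(2em^2)$. By the choice of $\zeta$, the affine function $\ell=\sum_t\theta_t\tilde\ell_t\le F$ satisfies

$$\ell(y)-F(x_m)\ge\frac{\pi Z}{2W},\qquad\|\nabla\ell\|\le\frac{5\sqrt{ZH}}W.$$

Hence (11) holds with $x=x_m$, $g=\nabla\ell$ and $\tau=m\pi^2/(25H)$. $\square$

## 4 Nested APPA

When $c$ is large, we want stages of length about $\sqrt{L/c}$. The tangent planes of Section 3 are then too expensive. Instead, we use stages to estimate the gradient of a Moreau envelope, and we nest short accelerated loops so that the errors stay controlled. In this section,

$$m=\lceil\sqrt{1+L/c}\rceil,\qquad H=1+\ln m.$$

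### 4.1 Approximate envelope oracles

**Definition 4.1.** An *envelope $(\alpha,\nu)$-oracle* takes any $y$ and returns $g$ with $\|g-\nabla M_\nu(y)\|\le\alpha\|\nabla M_\nu(y)\|$.

**Lemma 4.2 (From stages to envelopes).** *Let $\alpha\in(0,1]$ and $c\ge1+32H/\alpha^2$. For a known $\nu\le1/m$, an envelope $(\alpha,\nu)$-oracle can be implemented with $O(m\alpha^{-3}\log^2(m/\alpha))$ queries. Within the same budget, any $y$ can be mapped to a point $x$ with $F(x)-F^{\rm opt}\le\|y-x^{\rm opt}\|^2$.*

**Lemma 4.3 (Decreasing the regularization).** *Let $\Gamma\ge2$ be an integer and let $\alpha\le1/(512\Gamma^2)$. An envelope $(50\alpha,\nu/\Gamma^2)$-oracle can be implemented with $8\Gamma\lceil\log_2(1/\alpha)\rceil$ calls to an envelope $(\alpha,\nu)$-oracle.*

### 4.2 Algorithm

Nested APPA starts from Lemma 4.2 and applies Lemma 4.3 until $\nu\le\mu$. It then runs proximal iteration with the resulting oracle.

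**Theorem 4.4.** *Let $\Gamma=\lceil e^{\sqrt{\ln\rho\,\ln\ln\rho}}\rceil$. There is an absolute constant $C$ such that, if $c\ge\Gamma^C$, we can achieve (2) with $O(\Gamma^CQ\log(1/\epsilon))$ queries.*

*Proof.* If $m>\rho$, use APPA. Otherwise, let $J\ge0$ be the least integer with $\Gamma^{2J}\ge\rho/m$, and let $\alpha=50^{-J}/(512\Gamma^2)$. Then

$$J=O\big(\sqrt{\ln\rho/\ln\ln\rho}\big),\qquad1/\alpha=\Gamma^{O(1)},\qquad\Gamma^J\le\Gamma\sqrt{\rho/m}.$$

For large enough $C$, Lemma 4.2 applies. After $J$ applications of Lemma 4.3, we have an envelope $(1/4,\nu)$-oracle with $\nu\le\mu$. One call to it costs

$$O\big(m\alpha^{-3}\log^2(m/\alpha)\big)\cdot\big(8\Gamma\lceil\log_2(1/\alpha)\rceil\big)^J\le\Gamma^{O(1)}\sqrt{\rho m}=\Gamma^{O(1)}Q$$

queries.

Since $\nu\le\mu$, we have $\|p_\nu(x)-x^{\rm opt}\|\le\frac12\|x-x^{\rm opt}\|$. Also $\|x-p_\nu(x)\|\le\|x-x^{\rm opt}\|$. So the update $x\leftarrow x-g/\nu$ multiplies the distance to $x^{\rm opt}$ by at most $3/4$.

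Start from $0$, where $\|x^{\rm opt}\|^2\le2\rho(F(0)-F^{\rm opt})$. After $O(\log(\rho/\epsilon))$ updates, the last part of Lemma 4.2 gives (2). $\square$

*Proof of Theorem 1.2.* Theorem 3.2 gives the first term of the minimum. It also gives the second term when $c<\Gamma^C$. When $c\ge\Gamma^C$, Theorem 4.4 gives the second term. $\square$

### 4.3 Analysis

*Proof of Lemma 4.2.* Let $\theta=\alpha^2/4$. Run Algorithm 1 with $s_0=\theta/8$ and $A=16/(\theta(c-1))$. Then $s_1=\theta/8$ and $\sum_{2\le t<m}s_t\le2H/(c-1)\le\theta/4$. Hence $\sum_{t<m}s_t\le\theta/2$. Also $1+AL\le32m^2/\theta$, so a stage costs $O(m\alpha^{-1}\log(m/\alpha))$ queries.

*One stage.* Fix $u$, and let $g=\nabla F(u)$ and $\tau=A_m\ge m-1$. Lemma 3.3 with $\bar F=F(u)$ gives $\Psi_{t+1}\le\Psi_t+s_tR_{t+1}$.

Put $\hat\Psi_t=\Psi_t+\tau^2\|g\|^2$. Convexity gives $\Psi_t\ge A_t\langle g,x_t-u\rangle+R_t$. Since $A_t\le\tau$, it follows that

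$$\hat\Psi_t\ge\tfrac12R_t,\qquad\hat\Psi_m\ge\tfrac12\|x_m-u+\tau g\|^2.$$

The first inequality yields $(1-2s_t)\hat\Psi_{t+1}\le\hat\Psi_t$, and so $(1-\theta)\hat\Psi_m\le\hat\Psi_0$. By the second, for all $y$ and $u$,

$$(1-\theta)\,\|\mathcal S(y)-u+\tau\nabla F(u)\|^2\le\|y-u\|^2+2\tau^2\|\nabla F(u)\|^2.\tag{14}$$

For $u=x^{\rm opt}$ we also get $F(\mathcal S(y))-F^{\rm opt}\le\hat\Psi_m\le\|y-x^{\rm opt}\|^2$. This is the last claim of the lemma.

*Anchoring.* Let $\nu=\theta/((1-\theta)\tau)\le1/m$. Given $y$, start from $w=y$ and iterate

$$w^+=(1-\theta)\,\mathcal S(w)+\theta y.$$

Let $p=p_\nu(y)$ and $r=\|y-p\|$. Then $\tau\nabla F(p)=\frac\theta{1-\theta}(y-p)$, so

$$w^+-p=(1-\theta)\big(\mathcal S(w)-p+\tau\nabla F(p)\big).$$

Applying (14) to $w$ with $u=p$ gives

$$\|w^+-p\|^2\le(1-\theta)\|w-p\|^2+\frac{2\theta^2}{1-\theta}\,r^2.$$

After $\lceil\theta^{-1}\ln(1/\theta)\rceil$ rounds, $\|w-p\|^2\le4\theta r^2=\alpha^2r^2$. Return $\nu(y-w)$. $\square$

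*Proof of Lemma 4.3.* Given $y$, let $\sigma=\nu/(\Gamma^2-1)$ and $\phi=M_\nu+\frac\sigma2\|\cdot-y\|^2$. This function is $\sigma$-strongly convex and $\Gamma^2\sigma$-smooth. Let $x^*$ be its minimizer, and let $r=\|y-x^*\|$.

Since $1/\nu+1/\sigma=\Gamma^2/\nu$, the envelope of $M_\nu$ with parameter $\sigma$ is $M_{\nu/\Gamma^2}$. Hence

$$\nabla M_{\nu/\Gamma^2}(y)=\sigma(y-x^*)=\nabla M_\nu(x^*).$$

It therefore suffices to find $x^*$ to within distance $50\alpha r$. The given oracle estimates $\nabla\phi(x)$ with error at most $\alpha(\nu\|x-x^*\|+\sigma r)$.

Run the loop of Lemma A.1(b) for $k=8\Gamma$ steps with $\tau=1/(\Gamma^2\sigma)$. Then $16\le\sigma B_k\le64$. Let $X_0=\|x_0-x^*\|$ and $X=\max_{t\le k}\|v_t-x^*\|$. Every query point is within distance $X$ of $x^*$. So, for $t\le k$,

$$\mathcal E_t\le\tfrac12X_0^2+64\alpha(\Gamma^2X+r)X\le\tfrac12X_0^2+\tfrac14X^2+2(64\alpha r)^2.$$

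Since $\frac12X^2\le\max_t\mathcal E_t$, we obtain $\mathcal E_k\le X_0^2+4(64\alpha r)^2$. Strong convexity gives $\mathcal E_k\ge8\|x_k-x^*\|^2$. Therefore

$$\|x_k-x^*\|^2\le\tfrac18X_0^2+\tfrac12(64\alpha r)^2.$$

Start from $y$ and perform $\lceil\log_2(1/\alpha)\rceil$ such runs, each from the output of the previous one. The final squared distance is at most $\alpha^2r^2+\frac47(64\alpha r)^2\le(50\alpha r)^2$. $\square$

## A Technical lemma

The following is the standard potential argument for acceleration, in the two forms used above.

**Lemma A.1.** *Let $\phi$ be convex with minimizer $x^*$, and let $\tau>0$. Set $B_0=0$ and $B_{t+1}=B_t+\beta_t$, where $\beta_t>0$ solves $\beta_t^2=\tau(B_t+\beta_t)$. Starting from $v_0=x_0$, let*

$$y_t=\frac{B_tx_t+\beta_tv_t}{B_{t+1}},\qquad v_{t+1}=v_t-\beta_tg_t,\qquad\mathcal E_t=B_t\big(\phi(x_t)-\phi(x^*)\big)+\tfrac12\|v_t-x^*\|^2.$$

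*Then $\tau k^2/4\le B_k\le\tau k^2$, and the following hold.*

*(a) If $(x_{t+1},g_t)$ satisfies (11) for $\phi$ at $y_t$, then $\mathcal E_{t+1}\le\mathcal E_t$.*

*(b) Suppose that $\phi$ is $(1/\tau)$-smooth, and that $g_t=\nabla\phi(y_t)-e_t$ and $x_{t+1}=y_t-\tau g_t$ for all $t$. Then $\mathcal E_{t+1}\le\mathcal E_t+\beta_t\langle e_t,v_{t+1}-x^*\rangle$, and $y_t$ lies in the convex hull of $v_0,\dots,v_t$.*

*Proof.* The increment $\sqrt{B_{t+1}}-\sqrt{B_t}=\beta_t/(\sqrt{B_{t+1}}+\sqrt{B_t})$ lies in $[\sqrt\tau/2,\sqrt\tau]$. This gives the bounds on $B_k$.

(a) Add (11) at $u=x_t$ and at $u=x^*$, with weights $B_t$ and $\beta_t$:

$$B_{t+1}\phi(x_{t+1})\le B_t\phi(x_t)+\beta_t\phi(x^*)+\beta_t\langle g_t,v_t-x^*\rangle-\tfrac12\beta_t^2\|g_t\|^2.$$

The last two terms equal $\frac12\|v_t-x^*\|^2-\frac12\|v_{t+1}-x^*\|^2$.

(b) Smoothness and convexity at $y_t$ give, for all $u$,

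$$\phi(x_{t+1})\le\phi(u)+\langle g_t,y_t-u\rangle-\tfrac\tau2\|g_t\|^2+\langle e_t,x_{t+1}-u\rangle.$$

This is (11) with one extra term. Since $\beta_t^2=\tau B_{t+1}$, we have $B_{t+1}x_{t+1}=B_tx_t+\beta_tv_{t+1}$. Repeating the argument for (a), the extra terms therefore sum to $\beta_t\langle e_t,v_{t+1}-x^*\rangle$. The same identity proves the convex hull claim by induction. $\square$
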